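\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\err}{\mathcal{L}}
\newcommand{\opt}{\mathcal{L}^*}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\bar{\Phi}}

\title{Binary Classification Under Insertion and Deletion Attacks:\\
The Optimal Error for General Signals and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attack on sequential data can insert and delete symbols as well as
overwrite them. We study binary classification from $d$ independent samples
when an adversary who sees the data may make $k$ edits of any of these
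kinds. One class is i.i.d.\ noise, or is close to it. The other is an
arbitrary product distribution, and no regularity is assumed. We give a
closed formula for the optimal robust error, exact up to a polylogarithmic
factor in $k$, and a classifier that attains it by filtering, truncation and
dynamic programming. For a weak signal of amplitude $\alpha$ that changes
sign every $r$ samples, the critical budget is $d\min\{\alpha,r\alpha^2\}$,
whereas it is $d\alpha$ for $\ell_0$ attacks. The converse rests on a new
transportation inequality for edit distance, in which the cost of removing
an oscillating signal grows only linearly with its energy. We also show that
insertions and deletions placed without looking at the noise can be
polynomially less effective.
\end{abstract}

\section{Introduction}

A classifier that is accurate on clean inputs can often be defeated by a
small, deliberate change to them \cite{szegedy}. The usual model of a sparse
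change is the $\ell_0$ attack, which overwrites $k$ of the $d$ coordinates.
Delgosha, Hassani and Pedarsani \cite{dhp22} found the limits of this model
for samples $x_i=yc/\sqrt d+z_i$ with label $y$ and general i.i.d.\ noise.
A truncated likelihood test is asymptotically unaffected by $d^{1/2-\delta}$
corruptions, while $d^{1/2+\delta}$ corruptions erase the label. The same
authors solved the Gaussian mixture with diagonal covariance \cite{dhp21}.
Clipped likelihood tests go back to Huber \cite{huber}; see \cite{vpj} for
recent results on corrupted i.i.d.\ samples.

Text and malware are among the applications that motivate
\cite{dhp21,dhp22}. In both, the input is a sequence, and an attacker can
also insert and delete symbols. A single deletion moves every later symbol,
so an $\ell_0$ guarantee says nothing about it. Earlier work on edits
analyzes particular defenses and attacks. Examples are certificates from
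random deletion \cite{rsdel}, watermark detection by sequence alignment
\cite{kuditipudi}, and the jitter attack on watermarks \cite{petitcolas}.
Detection of a signal along an unknown path is studied in \cite{maze}, where
the path does not depend on the noise. We know of no earlier determination
of the optimal error under adversarial edits for a noisy signal that varies
with position.

This paper asks how much stronger edits are than substitutions, and which
classifier is best against them. One natural defense searches over
alignments, and it pays for the size of the search. Another uses statistics
that need no global alignment, such as the sample variance, local
periodograms or counts of short patterns. These survive random jitter. A
converse has to defeat all such statistics at once, and this is the main
difficulty. Our contributions are the following.

\begin{itemize}
\item We determine the optimal robust error, up to a polylogarithmic factor
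in the budget, for an arbitrary product distribution against i.i.d.\ or
nearly i.i.d.\ noise. The answer is an explicit sum over Haar scales. A
budget $k$ multiplies the energy at each scale $r<k$ by $r/k$, and it
truncates large scores.

\item For achievability, we construct a classifier that attenuates and
truncates each scale and then maximizes over alignments.

\item For the converse, we prove a transportation inequality for edit
distance. A rapidly oscillating perturbation of energy $H\ge1$ can be
removed at cost $O(H\log d)$. In Hamming distance the cost can be of order
$\sqrt{dH}$, the bound given by Marton's inequality \cite{marton}.

\item We show that the $\sqrt d$ threshold of \cite{dhp22} persists under
edits for a constant signal. It falls to $\operatorname{polylog}d$ once the
signal is given known random signs. We also show that an optimal attack must
in general use the noise to decide where to insert and delete.
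\end{itemize}

Some notation is needed. We write $[d]=\{1,\dots,d\}$ and $L=1+\log_2d$, and
$\Pb$ is the standard normal tail function. The letters $C,c$ denote
positive constants that may change from line to line. They are universal
unless stated otherwise. Densities and integrals refer to one
$\sigma$-finite measure on $\R$, so discrete and mutually singular
distributions are allowed. Fix a density $q$. For a sequence
$g=(g_i)_{i\in[d]}$ of functions, put
\[
\|g\|_1=\sum_i\int|g_i|,\qquad \|g\|_2^2=\sum_i\int g_i^2q,\qquad
\|g\|_\infty=\sup_{i,z}|g_i(z)| .
\]
We call $g$ \emph{centered} if $\int g_iq=0$ for all $i$. If also
$g_i\ge-1$, then $Q_g$ denotes the product of the densities $(1+g_i)q$.
Norms of real vectors have their usual meaning. We use $0/0=0$, and
$a/0=\pm\infty$ according to the sign of $a\ne0$.

\section{Problem Formulation}

The label $y$ is uniform on $\{\pm1\}$. Given $y$, the samples
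$x_1,\dots,x_d$ are independent, and $x_i$ has a known density $p_{y,i}$. We
write $P_\pm$ for the two laws of $x$ and $\E_\pm$ for their expectations.

The edit distance $\ed(x,x')$ is the least number of insertions, deletions
and substitutions of single symbols that turn $x$ into $x'$. A classifier
$\mC$ is a Borel map from finite real sequences to $\{\pm1\}$. Its robust
error, and the optimal robust error, are
\[
\err(\mC,k)=\mathbb P\big(\exists x':\ \ed(x,x')\le k,\ \mC(x')\neq y\big),
\qquad \opt(k)=\inf_{\mC}\err(\mC,k).
\]
The event here is analytic, hence measurable after completion. The adversary
thus knows the label, the data and the classifier. Allowing only
substitutions gives the $\ell_0$ model.

We take $d$ to be a power of two. This loses nothing, because padding both
classes with the same number of i.i.d.\ samples from $q$ leaves $\opt$
unchanged. Indeed, a classifier for the short problem can append a
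well-chosen fixed suffix. A classifier for the long problem can drop that
number of final symbols, since removing the last symbol from each of two
sequences does not increase their edit distance \cite{ukkonen}.

\section{Main Results}

A \emph{scale} is one of the $L$ numbers $1,2,4,\dots,d$. The dyadic
intervals of length $r$ are the sets $\{(n-1)r+1,\dots,nr\}\subseteq[d]$.
Let $A_r$ replace each term of a sequence by the average over its dyadic
interval of length $r$. The Haar projections are
\[
\Delta_r=A_r-A_{2r}\quad(r<d),\qquad \Delta_d=A_d .
\]
They are mutually orthogonal and sum to the identity. For $r<d$, the range
of $\Delta_r$ consists of the sequences that take two opposite values on the
two halves of each dyadic interval of length $2r$. Consequently, applying
one odd map to every term preserves the range of each $\Delta_r$.

Put $\theta_r(k)=\min\{1,r/k\}$. For a sequence $D$ of integrable functions
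and a real $k\ge1$, define
\begin{equation}\label{eq:S}
S_D(k)=\sum_{r}\sum_{i=1}^d\int\min\Big\{\theta_r(k)\,
\frac{(\Delta_rD)_i^2}{q},\ \frac{|(\Delta_rD)_i|}{k}\Big\},
\qquad S(k)=S_{p_+-p_-}(k).
\end{equation}
This is nonincreasing in $k$. One should think of $S(k)$ as the
signal-to-noise ratio that survives $k$ edits. Our only assumption is that
one of the two classes resembles i.i.d.\ noise.

\begin{assumption}\label{as}
The density $q$ and the number $B\ge1$ satisfy $S_{p_--q}(k)\le B$.
\end{assumption}

If $P_-=q^{\otimes d}$, this holds with $B=1$ for every $k$, whatever $P_+$
is. For symmetric classes $x=y\mu+z$ with $\|\mu\|_2=O(1)$ and smooth
i.i.d.\ noise, it holds with $B=O(L)$; see Section~\ref{sec:additive}. That
is the normalization used in \cite{dhp21,dhp22}.

\begin{thm}\label{thm:main}
Let $k\ge1$ be an integer, let $0<\eps<1/2$, and let Assumption~\ref{as}
hold. Then
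\begin{align}
\opt(k)&\le\Pb\Big(\tfrac12\sqrt{S(\eps^{-4}BL^4k)}\Big)+C\eps,
\label{eq:up}\\
\opt(\eps^{-4}BLk)&\ge\Pb\Big(\tfrac12\sqrt{S(k)}\Big)-C\eps .
\label{eq:low}
\end{align}
\end{thm}

The bounds determine the whole trade-off between error and budget exponent.
Suppose that one $B=d^{o(1)}$ works for all budgets, and that
$S(d^a)\to\Sigma(a)\in[0,\infty]$ for each $a>0$. Then
$\opt(d^a)\to\Pb(\frac12\sqrt{\Sigma(a)})$ at every continuity point of
$\Sigma$. Theorem~\ref{thm:main} is the combination of
Theorems~\ref{thm:ach} and~\ref{thm:conv} below.

\subsection{Achievability: Upper Bound by Filtering, Truncation and Alignment}

Let $K=\eps^{-4}BL^4k$ and $D=p_+-p_-$. For each scale $r$, clip the
functions $\theta_r(K)(\Delta_rD)_i/q$ to $[-1/K,1/K]$, and subtract from
each its mean under $q$. Call the resulting sequence $w^{r}$, and let
$w=\sum_rw^{r}$.

An \emph{alignment} is a set of pairs $(i_1,j_1),\dots,(i_m,j_m)$ that
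increases strictly in both coordinates. For a received sequence $x'$ whose
length $n$ satisfies $|n-d|\le k$, compute
\begin{equation}\label{eq:T}
T(x')=\max\Big\{\sum_{(i,j)\in\pi}w_i(x'_j):\
\pi\subseteq[d]\times[n]\text{ an alignment},\ |\pi|\ge d-k\Big\}.
\end{equation}
The classifier $\mC_k$ outputs $+1$ exactly when
$T(x')>\E_-\sum_iw_i(x_i)+S(K)/2$. It outputs $-1$ on inputs of other
lengths, and on all inputs if $S(K)<64\eps^2$.

Given the scores $w_i(x'_j)$, the usual alignment recursion \cite{nw}
computes $T$ in $O(dk^2)$ operations. Its state is the position in $[d]$ and
the number of indices skipped on each side. Truncation comes from
\cite{huber,dhp21,dhp22}, and alignment statistics appear in
\cite{kuditipudi}. The new ingredient is the weighting and truncation of
each scale separately.

\begin{thm}\label{thm:ach}
Under the hypotheses of Theorem~\ref{thm:main},
$\err(\mC_k,k)\le\Pb(\frac12\sqrt{S(K)})+C\eps$.
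\end{thm}

The proof is in Appendix~\ref{app:ach}. It also explains the factor $r/k$.
At resolution $r$, a budget of $k$ edits produces only $d^{O(k/r)}$
different alignments. Energy at scale $r$ is therefore counted in units of
about $k/r$.

\subsection{Converse: Lower Bound by a Transportation Inequality}

For laws $P,Q$ on $\R^d$, let
\[
W(P,Q)=\sup\big\{\E_Pf-\E_Qf:\ f\text{ Borel},\
|f(x)-f(x')|\le\ed(x,x')\text{ for all }x,x'\in\R^d\big\}.
\]
This is the dual form of the transportation cost in edit distance, a
finite-length relative of Feldman's $\bar f$-distance \cite{feldman}. Lower
bounds on robust error from transport appear in \cite{bhagoji,dhp22}. The
coordinatewise maximal coupling used in \cite{dhp22} gives
\begin{equation}\label{eq:maxc}
W\Big(\bigotimes_ip_i,\bigotimes_ip_i'\Big)\le\tfrac12\|p-p'\|_1 .
\end{equation}
The next theorem shows that insertions and deletions can average a signal
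much more cheaply.

\begin{thm}\label{thm:transport}
Let $g$ be centered, with $g_i\ge-1$ and $\|g\|_2<\infty$. Let $R$ be a
scale, and put $\mE_R(g)=\sum_{r<R}r\|A_rg\|_2^2$, the sum being over
scales. Then
\[
W(Q_g,Q_{A_Rg})\le2\sqrt{R\,\mE_R(g)}+4L\,\mE_R(g).
\]
\end{thm}

For example, take independent bits whose biases alternate between $\alpha$
and $-\alpha$, where $\alpha\ge d^{-1/2}$. Their distance $W$ from fair bits
is $O(d\alpha^2\log d)$, although the Hamming transportation cost is of
order $d\alpha$.

The proof, in Appendix~\ref{app:transport}, has two steps. First, rotating
an interval costs two edits and preserves pure noise. The linear part of a
Lipschitz function must therefore vary slowly with position. Rotations were
used in this way in \cite{khot,kr} to prove that edit distance embeds poorly
in $\ell_1$. Rotations do not preserve a law that contains a signal. The
second step is an exact dyadic expansion that removes this obstacle: each of
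its terms is linear on an interval that holds only noise.

Let $\mathcal F_m$ be the set of Borel functions $f:\R^d\to[-1,1]$ with
$|f(x)-f(x')|\le\ed(x,x')/m$.

\begin{thm}\label{thm:conv}
For any two laws $P_\pm$ and any integer $m\ge1$,
\begin{equation}\label{eq:dual}
\opt(m)\ge\tfrac12-\tfrac14\sup_{f\in\mathcal F_m}(\E_+f-\E_-f).
\end{equation}
Under the hypotheses of Theorem~\ref{thm:main}, if
$m\ge\lfloor\eps^{-4}BLk\rfloor$, the right side is at least
$\Pb(\frac12\sqrt{S(k)})-C\eps$.
\end{thm}

This is proved in Appendix~\ref{app:conv}.

\subsection{Signals in Additive Noise}\label{sec:additive}

Now let $x_i=\mu_{y,i}+z_i$, where the $z_i$ are i.i.d.\ with a positive
$C^2$ Lebesgue density $q$. Assume that $\int|q''|<\infty$ and that the
Fisher information $I_q=\int(q')^2/q$ is finite. This covers the densities
with polynomial exponents treated in \cite{dhp22}. For $\mu=\mu_+-\mu_-$,
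put
\[
s_\mu(k)=\sum_r\sum_{i=1}^d\min\Big\{\theta_r(k)\,I_q\,(\Delta_r\mu)_i^2,\
\frac{|(\Delta_r\mu)_i|}{k}\Big\}.
\]
The noise enters this formula only through $I_q$.

\begin{thm}\label{thm:loc}
Suppose that $\|\mu_-\|_2\le M$ and $\|\mu_+\|_\infty\le M$. For every
$\eps>0$ there is $C=C(q,M,\eps)$ such that, for all integers $k\ge1$,
\[
\opt(k)\le\Pb\Big(\tfrac12\sqrt{s_\mu(CL^6k)}\Big)+\eps,\qquad
\opt(CL^3k)\ge\Pb\Big(\tfrac12\sqrt{s_\mu(k)}\Big)-\eps .
\]
\end{thm}

The proof is in Appendix~\ref{app:loc}. In the model of \cite{dhp22} we get
$s_\mu(k)=\min\{4c^2I_q,\,2c\sqrt d/k\}$ for $k\le d$. This recovers their
error $\Pb(c\sqrt{I_q})$ and their threshold $\sqrt d$, now under edits.

Next take $\mu_-=0$ and the square wave
$\mu_{+,i}=\alpha(-1)^{\lfloor(i-1)/r\rfloor}$, where $r$ is a scale,
$\alpha\le1$ and $d\alpha^2\to\infty$. Then
$s_\mu(k)=d\min\{I_q\alpha^2,\,I_qr\alpha^2/k,\,\alpha/k\}$. Up to
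logarithmic factors, the error passes from $0$ to $1/2$ at
\begin{equation}\label{eq:wave}
k=d\min\{\alpha,\ r\alpha^2\}.
\end{equation}
Under $\ell_0$ attacks the threshold has order $d\alpha$ for every sign
pattern, by maximal coupling on one side and a bounded score on the other.
Insertions and deletions therefore matter when the signal changes sign
faster than once in $1/\alpha$ samples.

The converse also settles symmetric classes with random signs, at any
signal-to-noise ratio.

\begin{thm}\label{thm:signs}
Let $x_i=y\alpha\sigma_i+z_i$, where $0<\alpha\le1$ and
$\sigma\in\{\pm1\}^d$ is drawn uniformly and made public. Let $k\ge1$. As
$d\to\infty$, in probability over $\sigma$,
\[
\opt(k)\to0\ \text{ if }\ \frac{kL}{d\alpha^2}\to0,\qquad
\opt(k)\to\frac12\ \text{ if }\ \frac{k}{(1+d\alpha^2)L^3}\to\infty .
\]
\end{thm}

See Appendix~\ref{app:signs} for the proof. At $\alpha=c/\sqrt d$,
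polylogarithmically many edits erase the label.

\begin{rem}
Theorem~\ref{thm:main} needs some hypothesis like Assumption~\ref{as}. If
$\mu_{\pm,i}=\pm(-1)^i\alpha$, one deletion and one insertion turn either
class into the other, however large $d\alpha^2$ is.
\end{rem}

\subsection{Jitter That Ignores the Noise}

One might expect to reach \eqref{eq:wave} by jittering at random and then
hiding the remaining traces with substitutions. This fails by a polynomial
factor. Call an attack \emph{blind} if it first inserts and deletes at
positions that, given $y$, are independent of the noise, and then makes
substitutions. The positions of the substitutions, and all written values,
may depend on the data.

\begin{thm}\label{thm:blind}
Let the noise be standard normal, $\mu_-=0$ and $\mu_{+,i}=(-1)^i\alpha$,
where $\alpha\to0$ and $d\alpha^{8/3}\to\infty$. If $k=o(d\alpha^{4/3})$,
there is a classifier whose error tends to zero uniformly over blind attacks
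with $k$ edits.
\end{thm}

The proof is in Appendix~\ref{app:blind}. For $\alpha=d^{-1/3}$, erasing the
label takes about $d^{2/3}$ substitutions, and at least about $d^{5/9}$
blind edits. It takes only $d^{1/3+o(1)}$ unrestricted edits.

\section{Conclusion}

We determined the optimal robust error under edits, up to logarithmic
factors in the budget, when one class is close to i.i.d.\ noise and the
other is any product distribution. Up to these factors, no statistic improves
on one filtered and truncated score maximized over alignments. Three
questions remain. The powers of $\log d$ have not been optimized. Our
converse is a dual argument, and we have not given an efficient attack.
Finally, we do not characterize the error for two arbitrary, strongly
inhomogeneous classes. That problem contains ordinary edit distance as the
case of two point masses.

\appendix

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

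We need two lemmas. The first is used again in the converse.

\begin{lem}\label{lem:split}
Let $\int D_i=0$ for all $i$, and let $k,\lambda\ge1$. There is a centered
$g$ with
\[
\sum_r\theta_r(k)\|\Delta_rg\|_2^2\le S_D(k),\qquad
\|D-gq\|_1\le2\lambda kS_D(k),\qquad\|g\|_\infty\le2L/\lambda .
\]
In particular, $\|A_sg\|_2^2\le S_D(k)/\theta_s(k)$ for each scale $s$, and
$\|g\|_2^2\le kS_D(k)$.
\end{lem}

\begin{proof}
Keep $(\Delta_rD)_i/q$ where $\theta_r(k)|(\Delta_rD)_i|\le q/(\lambda k)$,
set it to zero elsewhere, and center the result. This defines a sequence
$g^r$ in the range of $\Delta_r$. Let $g=\sum_rg^r$.

On the kept set, the minimum in \eqref{eq:S} equals its first argument. This
gives the first bound. On the discarded set, the minimum is at least
$|(\Delta_rD)_i|/(\lambda k)$, so the discarded parts have total mass at
most $\lambda kS_D(k)$. Centering costs at most the same amount, because
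$\int(\Delta_rD)_i=0$. Since $k\theta_r(k)\ge1$, we also have
$\|g^r\|_\infty\le2/\lambda$. The last two claims follow from
$\|A_sg\|_2^2=\sum_{r\ge s}\|\Delta_rg\|_2^2$.
\end{proof}

For a sequence of scores $v$, define the gain from realignment as
\[
\Gamma_v(x)=\max_\pi\sum_{(i,j)\in\pi}v_i(x_j)-\sum_iv_i(x_i),
\]
where $\pi\subseteq[d]^2$ ranges over alignments with at least $d-2k$ pairs.
The gain is nonnegative and subadditive in $v$.

\begin{lem}\label{lem:chain}
Let $u$ be centered, with $\|u\|_\infty\le1$ and
$\|A_su\|_2^2\le B/\theta_s(k)$ for every scale $s$. Let $v$ be centered,
bounded, and constant on the dyadic intervals of length $r$. Then
\[
\E_{Q_u}\Gamma_v\le CL\sqrt{k(L+B)/r}\,\|v\|_2+Ck(L+B)\|v\|_\infty .
\]
\end{lem}

\begin{proof}
We use chaining. Let $N=d/r$, let $\beta_n$ be the value of $v$ on the $n$th
interval, and put $b=\|v\|_\infty$. A \emph{partition} is an integer
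sequence $0=\tau_0\le\dots\le\tau_N\le d$. Its \emph{variation} is
$\sum_n|\tau_n-\tau_{n-1}-r|$. Define $v^\tau_j=\beta_n$ for
$\tau_{n-1}<j\le\tau_n$, and $v^\tau_j=0$ for $j>\tau_N$.

Given $\pi$, let $\tau_n$ be the largest $j$ paired with some $i\le nr$, or
$0$ if there is none. At most $2k$ indices on each side are unpaired. Hence
$\tau$ has variation at most $4k$, and
\[
\sum_{(i,j)\in\pi}v_i(x_j)\le\sum_jv^\tau_j(x_j)+2kb .
\]

For a scale $s\le r$ and an offset $o\in\{0,\dots,s-1\}$, the numbers
$s\lfloor(\tau_n+o)/s\rfloor$ form a partition. Since $s$ divides $r$ and
$\sum_o\lfloor(a+o)/s\rfloor=a$ for integers $a$, its variation averaged
over $o$ equals that of $\tau$. Choose an offset giving variation at most
$4k$, and call the partition $\tau^s$. Then $\tau^1=\tau$ and
$|\tau^s_n-\tau_n|<s$. The sequence $\tau^s_n-nr$ is specified by at most
$4k/s$ jumps of size $\pm s$. So $\tau^s$ has at most $(2d+1)^{4k/s}$
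possible values, and $\tau^s_n=nr$ if $s>4k$.

Write $v^\tau-v=\sum_{s\le r}\varphi^s$, where
$\varphi^s=v^{\tau^s}-v^{\tau^{2s}}$ for $s<r$ and
$\varphi^r=v^{\tau^r}-v$. Each $\varphi^s$ is centered, bounded by $2b$, and
constant on dyadic intervals of length $s$. It vanishes if $s>4k$. Moreover,
\[
\|\varphi^s\|_2^2\le V_s:=12\,\frac sr\,\|v\|_2^2+8kb^2 .
\]
For $s<r$, this holds because the $n$th cells of $\tau^s$ and $\tau^{2s}$
differ in at most $6s$ indices, and
$(\beta_n-\beta_{n'})^2\le2\beta_n^2+2\beta_{n'}^2$. For $s=r$, it follows
from $\|v^{\tau^r}\|_2^2\le\|v\|_2^2+4kb^2$.

Let $s\le4k$. Under $Q_u$, the sum $\sum_j\varphi^s_j(x_j)$ has variance at
most $2V_s$. Its mean is
\[
\sum_j\int\varphi^s_j\,(A_su)_j\,q\le\sqrt{V_s}\sqrt{4Bk/s}.
\]
We apply the maximal form of Bernstein's inequality \cite[Chapter~2]{blm}.
It states that if each of $Z_1,\dots,Z_m$ has variance at most $V$ and is a
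sum of independent mean-zero variables bounded by $b'$, then
$\E\max_lZ_l\le\sqrt{2V\log m}+b'\log m$. There are at most $(2d+1)^{8k/s}$
possible sequences $\varphi^s$, so
\[
\E_{Q_u}\max_\pi\sum_j\varphi^s_j(x_j)\le C\sqrt{V_sk(L+B)/s}+CbkL/s .
\]
Now sum over the at most $L$ scales $s$. The terms containing $b$ form
geometric series, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Write $S=S(K)=\sum_rS_r$, where $S_r$ is the contribution of scale $r$. If
$S<64\eps^2$, the error is $1/2$ and the claim holds. So assume
$\sqrt S\ge8\eps$. The definition of $w^r$ gives
\[
\|w^r\|_\infty\le\frac2K,\qquad\|w^r\|_2^2\le\theta_r(K)S_r,\qquad
\sum_i\int w^r_i\,(\Delta_rD)_i=S_r .
\]
Also, $w^r$ lies in the range of $\Delta_r$. With $U=\sum_iw_i(x_i)$, it
follows that
\[
\E_+U-\E_-U=S,\qquad\|w\|_2^2\le S,\qquad
k\|w\|_\infty\le2kL/K\le2\eps^4 .
\]

\emph{Effect of the attack.} Let $\ed(x,x')\le k$. The unedited symbols form
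an admissible alignment in \eqref{eq:T}. Conversely, discarding from any
admissible alignment the at most $k$ pairs that use inserted or substituted
symbols leaves an alignment with $x$. Therefore
\begin{equation}\label{eq:sandwich}
U-2\eps^4\le T(x')\le U+\Gamma_w(x)+2\eps^4 .
\end{equation}

\emph{The gain under $P_-$.} Apply Lemma~\ref{lem:split} to $p_--q$ with
$\lambda=2L$. We obtain a sequence $u$ that meets the hypotheses of
Lemma~\ref{lem:chain}, with $\|u\|_2^2\le kB$ and
$\|p_--(1+u)q\|_1\le4LkB$. Thus $P_-$ and $Q_u$ can be coupled to differ in
at most $2LkB$ coordinates on average. Changing one coordinate changes
$\Gamma_w$ by at most $4\|w\|_\infty$. Apply Lemma~\ref{lem:chain} to each
$w^r$, and use $\|w^r\|_2^2/r\le S_r/K$ and $\sum_r\sqrt{S_r}\le\sqrt{LS}$.
This yields
\[
\E_-\Gamma_w\le CL\sqrt{\frac{k(L+B)LS}{K}}+\frac{CkL^2B}{K}
\le C\eps^2\sqrt S .
\]
By Markov's inequality, $P_-(\Gamma_w>\eps\sqrt S)\le C\eps$.

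\emph{Variances.} Lemma~\ref{lem:split}, applied to $D$ with budget $K$ and
$\lambda=1$, gives $g$ with $\|g\|_2^2\le KS$ and $\|D-gq\|_1\le2KS$. Under
either label, the variance $V$ of $U$ therefore satisfies
\[
V\le\|w\|_2^2+\|w\|_\infty\|w\|_2\big(\|u\|_2+\|g\|_2\big)
+\|w\|_\infty^2(4LkB+2KS)\le(1+C\eps)S .
\]

\emph{The error.} Exclude the event that $y=-1$ and $\Gamma_w>\eps\sqrt S$.
By \eqref{eq:sandwich}, an error then requires
\[
-y\,(U-\E_yU)\ge S/2-2\eps\sqrt S\ge S/4 .
\]
If $V\le\eps^5$, this has probability at most $\eps$ by Chebyshev's
inequality. Otherwise we use the Berry--Esseen theorem. The centered
summands are bounded by $4\eps^4$, so the probability is at most
\[
\Pb\Big(\frac{\sqrt S/2-2\eps}{\sqrt{1+C\eps}}\Big)+\frac{C\eps^4}{\sqrt V}
\le\Pb(\sqrt S/2)+C\eps .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:transport}}\label{app:transport}

In this appendix, $\E$ refers to i.i.d.\ samples from $q$, and
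\emph{Lipschitz} means Borel and $1$-Lipschitz for $\ed$. We write
$\|g\|_J^2=\sum_{i\in J}\int g_i^2q$.

\begin{lem}\label{lem:linear}
Let $r<d$ be a scale, and let $\delta$ be centered and in the range of
$\Delta_r$. For every dyadic interval $J$ and every Lipschitz $f$ on $\R^J$,
\[
\Big|\E\Big[f\sum_{i\in J}\delta_i(x_i)\Big]\Big|\le2r\|\delta\|_J .
\]
\end{lem}

\begin{proof}
Index $J$ by $1,\dots,n$, and put $f_i(z)=\E[f\mid x_i=z]-\E f$. The
expectation in question equals $\sum_i\int f_i\delta_iq$. A substitution is
one edit, so $|f_i|\le1$. If $n\le r$, Cauchy--Schwarz gives the bound
$\sqrt r\|\delta\|_J$.

Suppose that $n\ge2r$, and let $\tilde f(x)=f(x_n,x_1,\dots,x_{n-1})$. A
rotation is one deletion and one insertion, so $|\tilde f-f|\le2$. Since the
samples are i.i.d., $\E[\tilde f-f\mid x_i]=(f_{i+1}-f_i)(x_i)$ for $i<n$.
These are projections onto mutually orthogonal subspaces, namely the
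mean-zero functions of $x_i$. Bessel's inequality gives
\begin{equation}\label{eq:smooth}
\sum_{i<n}\int(f_{i+1}-f_i)^2q\le4 .
\end{equation}
For numbers $a_1,\dots,a_{2r}$ with average $\bar a$, Cauchy--Schwarz gives
\[
\sum_i(a_i-\bar a)^2=\frac1{2r}\sum_{i<j}(a_j-a_i)^2
\le\frac{4r^2-1}{6}\sum_{i<2r}(a_{i+1}-a_i)^2 .
\]
The sequence $\delta$ sums to zero on every dyadic interval of length $2r$.
We may therefore subtract from $(f_i)$ its average on each such interval
without changing $\sum_i\int f_i\delta_iq$. By the last two displays, what
remains has norm at most $2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Fix a scale $r<R$. Put $b=A_rg$, $b'=A_{2r}g$ and $\delta=b-b'=\Delta_rg$.
Both $b$ and $b'$ are centered and at least $-1$. For a dyadic interval $J$,
define
\[
\ell_J=\sum_{i\in J}\delta_i(x_i),\qquad
M_J=\prod_{j<\min J}\big(1+b'_j(x_j)\big)\prod_{j>\max J}\big(1+b_j(x_j)\big).
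\]
Then $M_{[d]}=1$. Replacing the factors one at a time gives
\[
\prod_j(1+b_j)-\prod_j(1+b'_j)=\sum_i\delta_i(x_i)\,M_{\{i\}} .
\]
For $J\ne[d]$, let $\hat J$ be its dyadic parent and $J'=\hat J\setminus J$
its sibling. Telescoping along the dyadic intervals that contain $i$, we get
$M_{\{i\}}=1+\sum_{J\ni i,\,J\ne[d]}(M_J-M_{\hat J})$. Hence
\begin{equation}\label{eq:identity}
\prod_j(1+b_j)-\prod_j(1+b'_j)
=\ell_{[d]}+\sum_{J\ne[d]}\ell_J\,(M_J-M_{\hat J}).
\end{equation}

Let $f$ be Lipschitz on $\R^d$. The factor $M_J-M_{\hat J}$ does not depend
on the coordinates in $J$. When the other coordinates are fixed, $f$ is
Lipschitz on $\R^J$. Lemma~\ref{lem:linear} therefore gives
\[
\big|\E[f\ell_J(M_J-M_{\hat J})]\big|\le2r\|\delta\|_J\;\E|M_J-M_{\hat J}| .
\]
Now $M_J$ and $M_{\hat J}$ are the densities, relative to $q^{\otimes d}$,
of two product laws that differ only on $J'$. On $J'$ the second law is pure
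noise. By Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ in each
coordinate,
\[
\big(\E|M_J-M_{\hat J}|\big)^2\le2\big(\|b\|_{J'}^2+\|b'\|_{J'}^2\big).
\]
Summed over the intervals $J$ of one length, the right side is at most
$4\|b\|_2^2$. Multiply \eqref{eq:identity} by $f$, take expectations, and
apply Cauchy--Schwarz for each of the $\log_2d$ lengths. Since
$\|\delta\|_2\le\|b\|_2$, we obtain
\[
W(Q_{A_rg},Q_{A_{2r}g})\le2r\|\delta\|_2\big(1+2L\|b\|_2\big)
\le2r\|A_rg\|_2+4Lr\|A_rg\|_2^2 .
\]
Finally, sum over the scales $r<R$. The triangle inequality,
Cauchy--Schwarz and $\sum_{r<R}r<R$ give the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We begin with \eqref{eq:dual}. Given a classifier, let $G_y$ be the set of
$x\in\R^d$ whose whole edit ball of radius $m$ is labeled $y$. Points of
$G_+$ and $G_-$ are more than $2m$ edits apart, since otherwise a shortest
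edit path between them would meet both balls. For a compact
$G\subseteq G_+$, put
\[
f(x)=\max\{-1,\ 1-\ed(x,G)/m\},
\]
with $f=-1$ if $G$ is empty. The sets $\{x:\ed(x,G)\le j\}$ are closed, so
$f\in\mathcal F_m$. Also, $f=1$ on $G$ and $f=-1$ on $G_-$. Thus
\[
\tfrac12P_+(G^c)+\tfrac12P_-(G_-^c)\ge\tfrac14\E_+(1-f)+\tfrac14\E_-(1+f).
\]
Letting $P_+(G)$ increase to $P_+(G_+)$ proves \eqref{eq:dual}.

For the second claim we use a standard normal approximation.

\begin{lem}\label{lem:lan}
Let $u,v$ be centered, with $\|u\|_\infty,\|v\|_\infty\le\eps^2$. The Bayes
error between $Q_u$ and $Q_v$ is $\Pb(\|u-v\|_2/2)+O(\eps)$.
\end{lem}

\begin{proof}
We may assume that $\eps$ is small. Put $\rho=\|u-v\|_2$. The log likelihood
ratio is a sum of independent terms $\log(1+t_i)$, where
$t_i=(u_i-v_i)/(1+v_i)=O(\eps^2)$. By Taylor expansion, its mean is
$\pm\frac12\rho^2(1+O(\eps^2))$ under $Q_u$ and $Q_v$ respectively. Its
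variance is $\rho^2(1+O(\eps^2))$ under both. If $\rho\le\eps$, Pinsker's
inequality gives the claim. Otherwise the Berry--Esseen theorem gives it,
with error $O(\eps^2/\rho)+O(\eps^2)=O(\eps)$.
\end{proof}

Write $S=S(k)$. If $S>8/\eps$, then $\Pb(\sqrt S/2)\le\eps$ and there is
nothing to prove. If $k>d$, every $f\in\mathcal F_m$ has oscillation at most
$d/m\le C\eps$, which again suffices. So assume $S\le8/\eps$ and $k\le d$.
Let $R$ be the scale with $k\le R<2k$.

Apply Lemma~\ref{lem:split} with $\lambda=4L/\eps^2$ to $p_--q$ and to
$p_+-p_-$, obtaining $u$ and $g$ respectively. Set $u^-=u$ and $u^+=u+g$.
Then $\|u^\pm\|_\infty\le\eps^2$, and \eqref{eq:maxc} gives
\[
W(P_\pm,Q_{u^\pm})\le4\eps^{-2}Lk(B+S).
\]
For any sequence $v$,
\[
\mE_R(v)=\sum_s\|\Delta_sv\|_2^2\sum_{r\le s,\ r<R}r
\le2k\sum_s\theta_s(k)\|\Delta_sv\|_2^2 .
\]
Hence $\mE_R(u^\pm)\le4k(B+S)$. Theorem~\ref{thm:transport} and the triangle
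inequality now give
\[
W(P_\pm,Q_{A_Ru^\pm})\le C\eps^{-2}Lk(B+S)\le C\eps^{-3}BLk\le C\eps m .
\]
For $f\in\mathcal F_m$, replacing $P_\pm$ by $Q_{A_Ru^\pm}$ therefore
changes $\frac12-\frac14(\E_+f-\E_-f)$ by at most $C\eps$. After the
replacement, this quantity is at least the Bayes error between the two new
laws, because $|f|\le1$. Since $\theta_s(k)=1$ for $s\ge R$,
\[
\|A_Ru^+-A_Ru^-\|_2^2=\sum_{s\ge R}\|\Delta_sg\|_2^2\le S .
\]
Lemma~\ref{lem:lan} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:loc}}\label{app:loc}

Fix $\eta\in(0,1)$. Constants here may depend on $q$, $M$ and $\eta$. Let
$D=p_+-p_-$ and $D'_i=-\mu_iq'$. We compare $S_D$ with $S_{D'}$, and then
$S_{D'}$ with $s_\mu$.

The function $t\mapsto\min\{\theta t^2/q,|t|/k\}$ is $(2/k)$-Lipschitz, and
each $\Delta_r$ is a contraction for $\|\cdot\|_1$. Taylor's formula gives
$\int|q(\cdot-t)-q+tq'|\le\frac12t^2\int|q''|$. Therefore
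\begin{equation}\label{eq:pert}
|S_D(k)-S_{D'}(k)|\le\frac{2L}k\|D-D'\|_1\le\frac{CL}{k}\big(1+\|\mu\|_2^2\big).
\end{equation}
The same argument gives $S_{p_--q}(k)\le I_qM^2+CL$. So Assumption~\ref{as}
holds for all $k$ with $B=CL$.

Next we claim that
\begin{equation}\label{eq:energy}
\|\mu\|_2^2\le Ck\min\{S_D(k),S_{D'}(k)\}.
\end{equation}
Let $F$ be $D$ or $D'$, and take $g$ from Lemma~\ref{lem:split} applied to
$F$ with $\lambda=1$. The derivative of $t\mapsto\E\tanh(z_1+t)$ is bounded
below on $[-M,M]$. Hence
\[
c|\mu_i|\le\Big|\int F_i\tanh\Big|
\le\int|F_i-g_iq|+\Big(\int g_i^2q\Big)^{1/2}.
\]
Since $|\mu_i|\le2M$, this implies
$\mu_i^2\le C\int|F_i-g_iq|+C\int g_i^2q$. Summing over $i$ proves
\eqref{eq:energy}.

Apply \eqref{eq:pert} at the budget $CLk$ with $C$ large. Together with
\eqref{eq:energy} and monotonicity, it gives
\[
S_D(CLk)\le(1+\eta)S_{D'}(k)+\eta,\qquad
S_{D'}(CLk)\le(1+\eta)S_D(k)+\eta .
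\]

Now let $\psi=q'/q$, and choose $H$ with
$\int_{|\psi|\le H}\psi^2q\ge I_q/(1+\eta)$. For real $t$ and $\theta>0$,
\[
\frac1{1+\eta}\min\Big\{\theta I_qt^2,\frac{I_q|t|}{Hk}\Big\}
\le\int\min\Big\{\theta t^2\psi^2,\frac{|t\psi|}k\Big\}q
\le\min\Big\{\theta I_qt^2,\frac{\sqrt{I_q}\,|t|}k\Big\}.
\]
Thus $S_{D'}(Ck)\le s_\mu(k)$ and $s_\mu(Ck)\le(1+\eta)S_{D'}(k)$.
Altogether,
\begin{equation}\label{eq:compare}
S_D(CLk)\le(1+\eta)s_\mu(k)+\eta,\qquad
s_\mu(CLk)\le(1+\eta)^2S_D(k)+2\eta .
\end{equation}
Changing $S$ to $(1+O(\eta))S+O(\eta)$ changes $\Pb(\sqrt S/2)$ by
$O(\sqrt\eta)$, with universal constants. Choose $\eta$ small and apply
Theorem~\ref{thm:main} with $B=CL$. \qed

\section{Proof of Theorem~\ref{thm:signs}}\label{app:signs}

Constants here may depend on $q$, and we may take $k$ to be an integer.

\emph{Small budgets.} Let $\phi$ be $\tanh$ minus a constant, chosen so that
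$\E\phi(z_1\pm\alpha)=\pm a$. Then $c\alpha\le a\le1$ and $|\phi|\le2$. Use
the statistic \eqref{eq:T} with $w_i=\sigma_i\phi$ and threshold $da/2$. As
in \eqref{eq:sandwich}, the edited symbols contribute at most $2k=o(da)$.

If $y=1$, Hoeffding's inequality gives $\sum_iw_i(x_i)\ge3da/4$ with
probability at least $1-e^{-cda^2}$. If $y=-1$, then for each alignment
$\pi\subseteq[d]^2$,
\[
\sum_{(i,j)\in\pi}w_i(x_j)\le
\sum_{(i,j)\in\pi}\sigma_i\big(\phi(x_j)+a\sigma_j\big)
-a\sum_{(i,j)\in\pi,\ i\ne j}\sigma_i\sigma_j .
\]
Given $\sigma$, the terms of the first sum are independent, bounded and of
mean zero. An increasing partial map has no cycles other than fixed points.
So the pairs in the second sum form a forest, and their products
$\sigma_i\sigma_j$ are independent uniform signs. The right side therefore
exceeds $da/4$ with probability at most $2e^{-cda^2}$.

There are at most $(d+1)^{4k}=e^{o(da^2)}$ alignments with at least $d-2k$
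pairs. By a union bound, the robust error averaged over $\sigma$ tends to
zero.

\emph{Large budgets.} The projection $\Delta_r$ has rank at most $d/r$.
Hence $\mu=\pm\alpha\sigma$ satisfies
$\E_\sigma s_\mu(k_0)\le I_qLd\alpha^2/k_0$. Choose $k_0$ such that both
$k_0/(L(1+d\alpha^2))$ and $k/(L^2k_0)$ tend to infinity. Then
$s_\mu(k_0)\to0$ in probability.

Compare each class separately with pure noise. For the pair
$(P_y,q^{\otimes d})$, Assumption~\ref{as} holds with $B=1$. By
\eqref{eq:compare} and the second part of Theorem~\ref{thm:conv},
\[
\sup_{f\in\mathcal F_k}|\E_yf-\E_{q^{\otimes d}}f|\to0
\quad\text{in probability.}
\]
The triangle inequality and \eqref{eq:dual} give $\opt(k)\ge1/2-o(1)$ in
probability. A constant classifier has error $1/2$. \qed

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}

Let $n=\lceil\alpha^{-4/3}\rceil$, $t=n^{-1/2}$ and
$N=\lfloor d/(2n)\rfloor$. Cut the first $Nn$ received symbols into $N$
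blocks $I$ of length $n$, and put
\[
Z=\sum_I\cos\Big(t\sum_{j\in I}(-1)^j\operatorname{sign}x'_j\Big).
\]
Condition on the label and on the positions of the insertions and deletions.
Undo the substitutions, and replace the inserted symbols by fresh noise.
This changes $Z$ by at most $2kt=o(d\alpha^2)$.

After this replacement, the variables $(-1)^j\operatorname{sign}x'_j$ are
independent. Their means $a_j$ lie in $\{0,\pm a\}$, where
$a=1-2\Pb(\alpha)\asymp\alpha$. The term of $Z$ for block $I$ has
expectation
\[
\operatorname{Re}\prod_{j\in I}(\cos t+\mathrm i\,a_j\sin t)
=\cos^nt\,\big(1+O(\alpha^2)\big)\cos\Big(\sum_{j\in I}\arctan(a_j\tan t)\Big).
\]
If $y=-1$, all $a_j$ vanish and this equals $\cos^nt$, which tends to
$e^{-1/2}$.

Suppose that $y=1$. All but $k=o(N)$ blocks contain no insertion or
deletion. On each such block the $a_j$ all equal $a$ or all equal $-a$. The
last angle then has order $\alpha\sqrt n=o(1)$, so the expectation is at
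most $(1-c\alpha^2n)\cos^nt$. On the other blocks it is at most
$(1+O(\alpha^2))\cos^nt$.

Thus $\E Z=N\cos^nt$ when $y=-1$, and $\E Z\le N\cos^nt-cd\alpha^2$ when
$y=1$. In both cases the variance is at most $N=o(d^2\alpha^4)$. By
Chebyshev's inequality, the threshold $N\cos^nt-cd\alpha^2/2$ has vanishing
error, uniformly over the attack. \qed

\end{document}
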